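\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,lmodern,hyperref}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\norm}[1]{\|#1\|}

\title{Projection Lower Bounds for\\ Minimizing Decomposable Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated coordinate descent minimizes a sum of $r$ submodular functions
on $n$ elements using $O(nr\log(n/\eps))$ projections onto their base
polytopes. We prove lower bounds for all randomized algorithms with this
access, for every $r\ge2$. At inverse polynomial accuracy,
$r\cdot2^{\Omega(\sqrt{\log n})}$ projections are necessary, even for
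unweighted hypergraph cuts. Hence the factor $n$ cannot be made
polylogarithmic or moved into an additive term. The hard instance is built
from the reversible pebble game. For exact minimization with unrestricted
values, $\Omega(nr)$ projections are necessary, which determines the oracle
complexity up to a factor of $\log n$. Finally, suppose that $n^2$
consecutive oracle calls to the same function are charged as one visit.
For large $r$ and a wide range of $\eps$, we show that the dependence on $n$
then disappears, and the optimal number of visits is
$\Theta(r\log(1/\eps)/\log r)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many of the submodular functions that are minimized in computer vision and
machine learning are sums $F=F_1+\dots+F_r$ of \emph{simple} functions,
each of which comes with a fast specialized subroutine. Jegelka, Bach, and
Sra \cite{JBS13} showed how to minimize such a sum by repeatedly projecting
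onto the base polytopes of the $F_i$. The number of projections has since
become a standard measure of cost for this problem.

Nishihara, Jegelka, and Jordan \cite{NJJ14} established linear convergence
for alternating projections. Ene and Nguyen \cite{EN15} obtained faster
algorithms by projecting onto one random polytope at a time. On a ground set
of size $n$, their accelerated method ACDM halves the error with
$O(nr^{3/2})$ projections. Ene, Nguyen, and V\'egh \cite{ENV17} improved
this to $O(nr)$ and showed that their estimate of the underlying condition
number is tight.

A condition number describes particular methods, and it leaves open whether
a different algorithm could make much better use of the same projections.
There is a concrete reason to hope so when $r$ is large. Every sum of
nonnegative submodular functions is approximated by a reweighted sum of
$\mathrm{poly}(n)$ of its terms \cite{KK24}. One might therefore expect
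that a few passes over the functions suffice to find the important ones,
after which the remaining work depends only on $n$. This would replace the
product $nr$ by $r+\mathrm{poly}(n)$, up to logarithmic factors.

{\bf Our contributions.}
We show that no such algorithm exists. Our lower bounds allow randomization,
unlimited computation, and proximal steps with arbitrary strongly convex
regularizers. They hold for every $r\ge2$, and the functions $F_i$ are
simple: each of them is minimized by one minimum cut computation.

Our main result (Theorem~\ref{thm:poly}) is that
$r\cdot2^{\Omega(\sqrt{\log n})}$ oracle calls are needed to reach accuracy
$1/\mathrm{poly}(nr)$, or to find a minimizer when the $F_i$ have integer
values of size $O(n)$. Taking $r=n^C$ shows that, for every constant $C$,
no algorithm uses only $(r+n^C)\log^C(nr/\eps)$ calls.

Our second result (Theorem~\ref{thm:exact}) is that
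$\Omega(r\min\{n,\log(1/\eps)/\log r\})$ calls are needed for accuracy
$\eps$, and $\Omega(nr)$ calls for an exact minimizer. Jiang \cite{Jiang22}
minimizes any submodular function with $O(n\log n)$ subgradients of its
Lov\'asz extension, which cost $O(nr\log n)$ calls. So the complexity of
exact minimization is $nr$ up to a logarithmic factor, and projections save
at most that factor over subgradients.

Our third result (Theorem~\ref{thm:upper}) shows what would be enough to
remove the dependence on $n$. If an algorithm may make $n^2$ calls each time
it visits a function, and $r\ge n^{60}$, then
$O(r+r\log(1/\eps)/\log r)$ visits suffice. At inverse polynomial accuracy
this is $O(r)$ visits. Theorem~\ref{thm:exact} gives a matching lower bound
for visits.

At inverse polynomial accuracy, a gap remains between our bound of
$2^{\Omega(\sqrt{\log n})}$ calls per function and the polynomial upper
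bounds. We do not claim that ACDM is optimal there.

{\bf Earlier lower bounds.}
The examples in \cite{NJJ14,ENV17} concern specific methods and their
condition numbers. Woodworth and Srebro \cite{WS16} prove lower bounds for
convex finite sums with proximal oracles. Their functions are not Lov\'asz
extensions, and their dimension grows with the number of summands. We borrow
their device of giving the links of a chain to random summands. The lower
bound of Dong et al.\ \cite{DJLPY22} is for subgradients of convex functions
on disjoint variables; with disjoint supports, our problem takes only $r$
calls.

For a single submodular function, $\Omega(n)$ subgradients are necessary
\cite{CLSW17}. With polynomially many value queries per round,
$\widetilde\Omega(n^{1/3})$ rounds are necessary for small values
\cite{CCK21} and $\Omega(n/\log n)$ for unrestricted values \cite{CGJS22}.
A single projection solves these instances. The layered function of
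Chakrabarty, Graur, Jiang, and Sidford \cite{CGJS22} is nevertheless the
starting point of Section~\ref{sec:exact}. There are also communication and
streaming lower bounds for minimum cut \cite{ACK19} and reachability
\cite{CKPSSY21}, and Section~\ref{sec:poly} shares with the latter the idea
of recursively hiding where a path leads. To our knowledge, no earlier
result excludes $O(r)+\mathrm{poly}(n)$ projections, even for exact
minimization.

\subsection{Preliminaries and Background}
\label{sec:prelim}

Logarithms are in base $2$. The ground set $V$ has $n$ elements, and
$F=\sum_{i=1}^rF_i$, where $r\ge2$ and each $F_i:2^V\to\R$ is submodular
with $F_i(\emptyset)=0$. We write $\norm F=\max F-\min F$. The discrete
problem is
\begin{equation}
  \min_{S\subseteq V}F(S).\tag{DSM}
\end{equation}
The base polytope $B(F)$ consists of the $z\in\R^n$ with $z(S)\le F(S)$ for
all $S$ and $z(V)=F(V)$. Given $x\in\R^n$, let $\pi$ be the ordering of $V$
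by decreasing value of $x$, with ties broken by index, and let
$S_1\subset\dots\subset S_n$ be its prefixes. The Lov\'asz extension of $F$
is
\begin{equation}\label{eq:lovasz}
  f(x)=\sum_{j=1}^{n-1}(x_{\pi(j)}-x_{\pi(j+1)})F(S_j)+x_{\pi(n)}F(V).
\end{equation}
The algorithms of \cite{EN15} solve
\begin{equation}
  \min_{y^{(1)}\in B(F_1),\dots,y^{(r)}\in B(F_r)}g(y),\qquad
  g(y)=\Big\|\sum_{i=1}^ry^{(i)}\Big\|^2.\tag{Prox-DSM}
\end{equation}
Let $g^*$ be the optimal value. Every optimal $y$ has
$\sum_iy^{(i)}=z^*$, the minimum norm point of $B(F)$. Every feasible $y$
satisfies
\begin{equation}\label{eq:gap}
  \Big\|\sum_iy^{(i)}-z^*\Big\|^2\le g(y)-g^*\le n\norm F^2.
\end{equation}
The first inequality follows from the optimality condition for $z^*$. The
second holds because each coordinate of a base lies between two marginal
values of $F$. An \emph{$\eps$-solution} is a feasible $y$ with
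$g(y)-g^*\le\eps\norm F^2$.

We treat both problems at once. Call a set \emph{consistent} if it contains
the intersection of all minimizers of $F$ and is contained in their union.
Every minimizer is consistent. The following standard fact is proved in
Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Suppose that $F$ is integer-valued and depends on at most $n'$ elements. If
$y$ is feasible and $g(y)-g^*<1/(n')^2$, then
$\{u:\sum_iy^{(i)}_u\le0\}$ is consistent.
\end{lemma}

{\bf The oracle.}
A \emph{call} consists of an index $i$ and a closed, proper, strongly convex
function $\Psi:\R^n\to\R\cup\{+\infty\}$. The answer is the minimizer $x$
of $f_i+\Psi$, where $f_i$ is the Lov\'asz extension of $F_i$, together with
the ordering $\pi$ of $x$ and the values of $F_i$ on the prefixes of $\pi$.
One call simulates each of the usual oracles (see \cite{Bach13}):
\begin{itemize}
\item For $\Psi(x)=\frac12\norm{x-a}^2$, the projection of $a$ onto
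$B(F_i)$ is $a-x$.
\item For $\Psi(x)=\langle w,x\rangle+\frac12\norm x^2$, the set
$\{u:x_u\ge0\}$ minimizes $F_i+w$.
\item If $\Psi$ is finite at only one point, we obtain the greedy vertex, or
subgradient, for an ordering of our choice. This includes value queries.
\end{itemize}
A \emph{visit of size $b$} is a sequence of at most $b$ consecutive adaptive
calls with the same index. Our lower bounds use a fixed distribution of
instances, so by averaging it suffices to prove them for deterministic
algorithms.

Although a call optimizes over all of $\R^n$, it notices an \emph{increase}
of the function only along a single chain.

\begin{lemma}\label{lem:hide}
Let $G\le G'$ be submodular functions that agree on $\emptyset$ and $V$. If
a call to $G$ returns the ordering $\pi$, and $G'=G$ on all prefixes of
$\pi$, then the same call to $G'$ has the same answer.
\end{lemma}
\begin{proof}
By (\ref{eq:lovasz}), the extension of $G'$ is at least that of $G$
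everywhere, with equality at the point $x$ returned for $G$. So $x$ is also
the unique minimizer for $G'$. The ordering and the prefix values coincide
as well.
\end{proof}

{\bf Staged instances.}
Both of our constructions have stages $k=1,2,\dots$. Stage $k$ has a
\emph{key} $c_k$ and an \emph{owner} $o_k\in[r]$, all independent and
uniformly distributed. It contributes a function $H_k\ge0$ that vanishes on
$\emptyset$ and $V$ and is determined by $c_1,\dots,c_k$. For fixed public
functions $G_i$, we set
\[
  F_i=G_i+\sum_{k:\,o_k=i}H_k,\qquad
  F_i^\ell=G_i+\sum_{k\le\ell:\,o_k=i}H_k,
\]
and all of these functions will be submodular. An ordering \emph{exposes}
stage $k$ if $H_k$ is nonzero on one of its prefixes. By
Lemma~\ref{lem:hide}, an answer computed from $F_i^\ell$ is correct for
$F_i$ unless its ordering exposes a stage $k>\ell$ with $o_k=i$.

We will take union bounds over the $\binom{Q+j-1}{j}$ nondecreasing
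sequences of length $j$ in $[Q]$. Put $\theta=3/(2r)\le3/4$. Since
$\sum_j\binom{Q+j-1}{j}\theta^j=(1-\theta)^{-Q}\le e^{2\theta Q}$, we have
\begin{equation}\label{eq:count}
  \binom{Q+j-1}{j}r^{-j}\le e^{3Q/r}(2/3)^j.
\end{equation}

\section{Lower Bound for Polynomial Accuracy}
\label{sec:poly}

This section contains our main result. A directed hyperedge has a tail $u$
and a set of heads $P$. Its cut function is
\[
  \ind{u\in S,\ P\not\subseteq S}=\ind{u\in S}-\ind{P\cup\{u\}\subseteq S},
\]
which is submodular. It is represented by a unit arc from $u$ to an
auxiliary vertex that has infinite arcs to $P$. Thus a sum of such functions
and a modular function is minimized by one minimum cut computation.

\begin{theorem}\label{thm:poly}
For all sufficiently large $n$ and all $r\ge2$, there is a distribution of
instances with the following properties. Each $F_i$ is twice the cut
function of an unweighted directed hypergraph with at most $n$ hyperedges,
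plus a modular function with coefficients in $\{-2,0,1\}$. A randomized
algorithm that makes at most
\[
  \frac r{20}\cdot2^{\sqrt{\log n}/5}
\]
calls finds a minimizer of $F$ with probability less than $1/2$. The same
holds for finding an $\eps$-solution of (Prox-DSM) with
$\eps=1/(10n^4r^2)$.
\end{theorem}

{\bf Outline of the analysis:}
The instance asks where a path in a layered graph ends. An arc of stage $k$
starts at a location that depends on $c_{k-1}$, and it reveals $c_k$. To
prevent one call from testing many values of $c_{k-1}$, we add public
\emph{guard} arcs from the tail for one value to the heads for other values.
This is the pattern of the standard example of a partial order of large
dimension \cite{DM41}.

The difficulty is that a path may now follow guard arcs and bypass the
hidden ones. To stop this, we let a vertex store keys in registers, and we
arrange that a guard arc irreparably damages a register. Erasing a damaged
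register is possible only by damaging the register of the preceding key, and
a damaged first register cannot be erased at all. These are the rules of
Bennett's reversible pebble game \cite{Bennett89}, in which $h+1$ registers
are enough for $2^h$ stages. Each register has $O(h)$ bits, so
$n=2^{O(h^2)}$.

We fix the parameters
\[
  h=\lfloor\sqrt{\log n}/5\rfloor,\qquad K=2^h,\qquad L=3^h,\qquad
  N=KL,\qquad M=LN^2,
\]
and assume that $h\ge4$.

\begin{lemma}[\cite{Bennett89}]\label{lem:pebble}
There are sets $I_0=\emptyset,I_1,\dots,I_L=\{K\}$ contained in $[K]$, each
of size at most $h+1$, such that $I_{t-1}$ and $I_t$ differ in exactly one
element $k_t$, and either $k_t=1$ or $k_t-1\in I_{t-1}\cap I_t$.
\end{lemma}
\begin{proof}
Let $T(a,0)$ toggle $a+1$, and let $T(a,j+1)$ be the concatenation of
$T(a,j)$, $T(a+2^j,j)$, and $T(a,j)$. Suppose that $a$ is present or $a=0$,
and that no element strictly between $a$ and $a+2^j$ is present. By
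induction, $T(a,j)$ consists of $3^j$ legal moves, its net effect is to
toggle $a+2^j$, and at most $j$ of the elements in between are present at
any time. Take $T(0,h)$.
\end{proof}

Keys and register contents are \emph{labels} from
$\Lambda=\Z_M^2\times[N]$. We view the label $(p,z)$ as a particle whose
position at time $t$ is $p+t(z,z^2)\in\Z_M^2$. Write $a\sim_ta'$ if the
labels $a$ and $a'$ have the same position at time $t$. Each class of
$\sim_t$ has exactly $N$ labels, one for each $z$. We say that $a$ is
\emph{$t$-displaced} from $c$ if there are $m\ge1$, times
$1\le t_1<\dots<t_m\le t$, and labels $c=a_0,a_1,\dots,a_m=a$ with
\[
  a_{j-1}\ne a_j\quad\text{and}\quad a_{j-1}\sim_{t_j}a_j
  \qquad(1\le j\le m).
\]
The next lemma is the convexity argument of Behrend \cite{Behrend46}, in the
form used by Hesse \cite{Hesse03} to construct unique paths.

\begin{lemma}\label{lem:noreturn}
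No label is $L$-displaced from itself.
\end{lemma}
\begin{proof}
Suppose that $a_m=a_0$, so that $m\ge2$, and write $a_j=(p_j,z_j)$. Follow
particle $a_j$ from time $t_j$ to time $t_{j+1}$, for $1\le j<m$. This walk
starts and ends on the trajectory of $a_0$, and hence
\[
  \sum_{j=1}^{m-1}(t_{j+1}-t_j)(z_j,z_j^2)\equiv(t_m-t_1)(z_0,z_0^2)\pmod M.
\]
The coordinates of both sides lie in $[0,M)$, so equality holds over the
integers. It follows that $\sum_j(t_{j+1}-t_j)(z_j-z_0)^2=0$. Thus
$z_1=z_0$, and $a_1\sim_{t_1}a_0$ gives $a_1=a_0$, a contradiction.
\end{proof}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\underline{\bf Arcs out of a vertex $x\in V_{t-1}$, where $k=k_t$}

\smallskip
\emph{Guard arcs.} If $k=1$, let $P(x)=\emptyset$. Otherwise let $P(x)$ be
the set of all $x'\in V_t$ such that
\[
  x'_j=x_j\ \text{ for all }j\in I_t\text{ with }j<k-1,\qquad
  x'_{k-1}\ne x_{k-1},\qquad x'_{k-1}\sim_tx_{k-1}.
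\]
The registers $j\ge k$ of $x'$ are unrestricted. There is a guard arc from
$x$ to each vertex of $P(x)$.

\smallskip
\emph{Hidden arc.} Call $x$ \emph{active} if $x_j=c_j$ for all
$j\in I_{t-1}$ with $j\le k$. An active vertex has a hidden arc to
$x^+\in V_t$. If $k\in I_t$, then $x^+$ is $x$ with a new register $k$ that
contains $c_k$. If $k\notin I_t$, then $x^+$ is $x$ with register $k$
erased.
\end{minipage}}
\caption{The layered graph. Only the hidden arcs depend on the keys.}
\label{fig:graph}
\end{figure}

{\bf The instance.}
There are $K$ stages, with keys $c_1,\dots,c_K\in\Lambda$. The layers
$V_0,\dots,V_L$ are disjoint, and $V_t$ is a copy of $\Lambda^{I_t}$. Thus a
vertex $x\in V_t$ has a register $x_j\in\Lambda$ for each $j\in I_t$. The
\emph{true} vertex of a layer is the one with $x_j=c_j$ for all its
registers. The layer $V_0$ consists of a single vertex $s$. Since
$|\Lambda|=L^2N^5<2^{17h}$, the number of vertices is at most
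$4^h2^{17h(h+1)}\le2^{25h^2}\le n$. We complete $V$ with elements on which
no function depends.

The arcs are defined in Figure~\ref{fig:graph}. Let
\begin{align*}
  G_i(S)&=2\sum_{t=1}^L\sum_{x\in V_{t-1}}\ind{x\in S,\ P(x)\not\subseteq S}
    +\ind{i=1}\big(|S\cap V_L|-2\cdot\ind{s\in S}\big),\\
  H_k(S)&=2\sum_{t:\,k_t=k}\ \sum_{\text{active }x\in V_{t-1}}
    \ind{x\in S,\ P(x)\subseteq S,\ x^+\notin S}.
\end{align*}
The function $H_k$ is nonnegative, vanishes on $\emptyset$ and $V$, and is
determined by $c_1,\dots,c_k$. Adding it replaces the head set $P(x)$ by
$P(x)\cup\{x^+\}$ for each vertex $x$ in its sum. Different stages change
different hyperedges. So all the $F_i^\ell$ are submodular and have the form
stated in the theorem.

\begin{lemma}\label{lem:reach}
The true vertex of $V_L$ is reachable from $s$ by guard arcs and hidden
arcs, and no other vertex of $V_L$ is.
\end{lemma}
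\begin{proof}
The true vertices form a path of hidden arcs. Call register $j$ of $x$
\emph{wrong} if $x_j\ne c_j$. We prove by induction on $t$ that, if a
reachable $x\in V_t$ has a wrong register and $j$ is the lowest one, then
$j<K$ and $x_j$ is $t$-displaced from $c_j$. This implies the lemma, because
the only register in $V_L$ is $K$.

The claim is vacuous for $t=0$. Consider an arc from a reachable
$x\in V_{t-1}$ to $x'$, and let $k=k_t$. If the arc is hidden, then neither
endpoint has a wrong register $j\le k$, and the registers above $k$ are
copied. So the claim passes from $x$ to $x'$.

Suppose that it is a guard arc. The registers below $k-1$ are copied, so the
claim again passes to $x'$ if one of them is wrong. Otherwise, by induction,
$x_{k-1}$ is equal to $c_{k-1}$ or is $(t-1)$-displaced from it. In both
cases $x'_{k-1}$ is $t$-displaced from $c_{k-1}$, and it differs from
$c_{k-1}$ by Lemma~\ref{lem:noreturn}. Hence $k-1<K$ is the lowest wrong
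register of $x'$, and the claim holds.
\end{proof}

If $s\notin S$, or if some arc leaves $S$, then $F(S)\ge0$. Every other set
contains the true vertex of $V_L$ and has value $|S\cap V_L|-2$. By
Lemma~\ref{lem:reach}, the minimum is $-1$, and every minimizer meets $V_L$
exactly in the true vertex. Therefore \emph{every consistent set reveals
$c_K$}. Moreover, $\norm F\le2nr+n+1\le3nr$. By Lemma~\ref{lem:round}, an
$\eps$-solution with $\eps=1/(10n^4r^2)$ reveals $c_K$ as well.

It remains to show that $c_K$ is hard to find. Let $L_k$ be the number of
$t$ with $k_t=k$, so that $\sum_kL_k=L$.

\begin{lemma}\label{lem:expose}
Fix $k\ge2$, the keys $c_1,\dots,c_{k-2}$, and an ordering $\pi$. The
probability that $\pi$ exposes stage $k$ is at most $L_k/N$.
\end{lemma}
\begin{proof}
Fix $t$ with $k_t=k$. For a class $C$ of $\sim_t$, let $W_C$ be the set of
$x'\in V_t$ whose registers below $k-1$ are correct and for which
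$x'_{k-1}\in C$. Let $a_C$ be the content of register $k-1$ in the last
vertex of $W_C$ according to $\pi$. The labels $a_C$ depend only on what we
have fixed.

Let $C$ be the class of $c_{k-1}$ and let $x\in V_{t-1}$ be active. Then
$P(x)=\{x'\in W_C:x'_{k-1}\ne c_{k-1}\}$ and $x^+\in W_C$. If a prefix
contains $P(x)$ but not $x^+$, then the last vertex of $W_C$ is outside
$P(x)$, and so $c_{k-1}=a_C$. Exactly one label in each class has this
property, so it has probability $1/N$. Now sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Consider a deterministic algorithm that makes $Q\le rK/10$ calls and then
guesses $c_K$. We define an \emph{ideal run}, which maintains a level
$\ell$, initially $0$. When the algorithm makes a call with index $i$, we
first increase $\ell$ for as long as $\ell<K$ and $o_{\ell+1}=i$. We then
answer the call using $F_i^\ell$. The call is \emph{bad} if the returned
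ordering exposes a stage $k\ge\ell+2$ with $o_k=i$. Stage $\ell+1$, if it
exists, is not owned by $i$. So if no call is bad, Lemma~\ref{lem:hide}
shows that the ideal run is the real run.

Fix $q$ and $\ell$. The event that call $q$ is answered at level $\ell$ is
determined by $o_1,\dots,o_{\ell+1}$ and $c_1,\dots,c_\ell$. On this event,
the index and the returned ordering are determined by the same variables.
For $k\ge\ell+2$, these variables do not include $o_k$ or any key from
$c_{k-1}$ onward. By Lemma~\ref{lem:expose}, call $q$ is bad with
probability at most $\sum_kL_k/(rN)=L/(rN)$. Hence some call is bad with
probability at most $QL/(rN)\le1/10$.

Next we bound the probability that the level reaches $K$. Fix
$q_1\le\dots\le q_K$ in $[Q]$, and consider the run in which the level is
raised to $k$ during call $q_k$, regardless of the owners. In this run, the
index of call $q_k$ depends only on the stages before $k$. So the
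probability that it equals $o_k$ for every $k$ is $r^{-K}$. By
(\ref{eq:count}), the ideal run reaches level $K$ with probability at most
$e^{3Q/r}(2/3)^K\le e^{-K/10}$.

The event that the level stays below $K$, and the guess on that event, do
not depend on $c_K$. Altogether, the real run guesses $c_K$ with probability
at most $1/10+e^{-K/10}+1/|\Lambda|$, which is less than $1/2$ since
$K\ge16$. The theorem follows because $K\ge\frac122^{\sqrt{\log n}/5}$.
\end{proof}

\section{Lower Bound for Exact Minimization}
\label{sec:exact}

With large values, a constant number of elements per stage is enough. We
state the bound for visits, since we will need that form in
Section~\ref{sec:upper}. The case $b=1$ counts calls.

\begin{theorem}\label{thm:exact}
Let $r\ge2$, $1\le b\le r$, and $0\le\eps<1$. Suppose that
\[
  \mu=\min\left\{\frac n{\log(2b)},\ \frac{\log(1/\eps)}{\log r}\right\}
\]
exceeds a suitable absolute constant. A randomized algorithm that finds an
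$\eps$-solution of (Prox-DSM) with probability at least $1/2$ needs
$\Omega(r\mu)$ visits of size $b$. The bound for $\eps=0$ also holds for
(DSM). In particular, finding a minimizer requires $\Omega(nr)$ calls.
\end{theorem}

As in \cite{CGJS22}, the ground set is divided into blocks with
geometrically decreasing weights, and the term for a block appears only when
all earlier blocks are correct. In that paper, the terms that restore
submodularity depend on the secret sets, and a projection could read them.
We use a quadratic term that does not depend on the keys, and we put it in
every $F_i$.

Let $d=\lceil\log(4b)\rceil\ge2$, $W=8rd^3$, and
\[
  m=\min\left\{\Big\lfloor\frac n{2d}\Big\rfloor-1,\
  \Big\lfloor\frac{\log(1/\eps)}{4\log W}\Big\rfloor\right\}=\Theta(\mu).
\]
Take disjoint blocks $V_0,\dots,V_m$, each consisting of $d$ disjoint pairs.
No function depends on the remaining elements. The key $c_k\subset V_k$
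contains one element of each pair. It is uniformly random for $k\ge1$, and
$c_0$ is fixed. Define
\[
  U_k=\bigcup_{j<k}V_j,\qquad C_k=\bigcup_{j<k}c_j,\qquad
  a_k(S)=|S\cap V_k|-d,\qquad A_k(S)=\sum_{j<k}a_j(S),
\]
and
\[
  D_k=-dA_k^2-A_ka_k,\qquad
  J_k(S)=\ind{S\cap U_k=C_k}\cdot|(S\cap V_k)\mathbin{\triangle}c_k|.
\]
The function $J_0$ is modular up to a constant. The instance has stages
$1,\dots,m$, with
\[
  G_i=\sum_{k=1}^mW^{m-k}D_k+\ind{i=1}W^mJ_0,\qquad H_k=W^{m-k}J_k.
\]
We omit the public constant that normalizes $G_i$.

\begin{lemma}\label{lem:submod}
For $k\ge1$, both $D_k$ and $D_k+J_k$ are submodular.
\end{lemma}
\begin{proof}
A function $G$ is submodular if its mixed differences
$G(S+u+v)-G(S+u)-G(S+v)+G(S)$, for distinct $u,v\notin S$, are nonpositive.

If $u,v\in U_k$, the mixed difference of $D_k$ is $-2d$. That of $J_k$ is at
most $2d$, since at most one of the four sets meets $U_k$ in $C_k$. If
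$u\in U_k$ and $v\in V_k$, the mixed difference of $D_k$ is $-1$. That of
$J_k$ is at most $1$, since $u$ changes only the first factor of $J_k$ and
$v$ changes only the second, each by at most $1$. For all other pairs, both
mixed differences are zero.
\end{proof}

Proposition~\ref{prop:simple} in Appendix~\ref{app:simple} shows that the
$F_i$ are also simple.

\begin{lemma}\label{lem:unique}
Every minimizer $S$ of $F$ satisfies $S\cap V_k=c_k$ for all $k$. Moreover,
$\norm F\le4dW^m$.
\end{lemma}
\begin{proof}
A set that is correct on all blocks has value $0$. Otherwise let $k$ be its
first incorrect block. Then $J_k(S)\ge1$, and $D_j(S)=0$ for $j\le k$. For
$j=k+t$ we have $|A_j(S)|\le dt$ and $|a_j(S)|\le d$, so
$D_j(S)\ge-2d^3t^2$. Since $\sum_{t\ge1}t^2W^{-t}\le2/W$,
\[
  F(S)\ge W^{m-k}\left(1-\frac{4rd^3}W\right)>0.
\]
For the second claim, $D_j\le0$ because $A_j$ is an integer and
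$|a_j|\le d$. Hence $F\le2d\sum_kW^{m-k}\le4dW^m$.
\end{proof}

The function $F$ depends on $n'=2d(m+1)$ elements, and
$n'\norm F\le8d^2(m+1)W^m<W^{2m}$. Since $\eps\le W^{-4m}$,
Lemma~\ref{lem:round} turns an $\eps$-solution into a consistent set. By
Lemma~\ref{lem:unique}, a consistent set reveals all the keys.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Say that an ordering \emph{opens} stage $k$ if it has a prefix $S$ with
$S\cap U_k=C_k$. This is necessary for exposing the stage. The prefixes
with $|S\cap U_k|=kd$ all have the same intersection with $U_k$. So, given
$c_1,\dots,c_\ell$ and $k>\ell$, the probability that one of $b$ fixed
orderings opens stage $k$ is at most
\begin{equation}\label{eq:open}
  \min\{1,\ b\,2^{-d(k-\ell-1)}\}\le4^{-(k-\ell-1)}.
\end{equation}

Consider a deterministic algorithm that makes $Q$ visits and then guesses
the keys. We simulate it while maintaining a level $\ell$, initially $0$.
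For a visit to $F_i$, we carry out a \emph{trial} of the entire visit with
$F_i^\ell$ in place of $F_i$. If an ordering returned in the trial opens a
stage $k>\ell$ with $o_k=i$, we raise the level to the largest such $k$,
rewind the algorithm to the start of the visit, and make a new trial.
Otherwise we accept the trial. By Lemma~\ref{lem:hide}, applied to its calls
in order, the accepted trial is the real visit.

The \emph{record} of the run is the list $(q_1,k_1),\dots,(q_j,k_j)$, where
the $t$-th increase occurred during visit $q_t$ and raised the level to
$k_t$. Set $k_0=0$. There are at most $\binom mj\binom{Q+j-1}j$ records of
length $j$.

Fix a record, and consider the run that raises the level as the record
prescribes, without performing any tests. In this run, the trial preceding
the $t$-th increase is determined by the keys and owners of the first
$k_{t-1}$ stages. Let $E_t$ be the event that this trial has index $o_{k_t}$
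and opens stage $k_t$. The event $E_t$ is determined by the first $k_t$
stages. By (\ref{eq:open}), its probability given the first $k_{t-1}$ stages
is at most $r^{-1}4^{-(k_t-k_{t-1}-1)}$. The final guess is determined by
the first $k_j$ stages, and given these it is correct with probability at
most $4^{-(m-k_j)}$.

If the actual run has this record and succeeds, all these events occur. This
has probability at most $r^{-j}4^{-(m-j)}$. Summing over the records and
using (\ref{eq:count}), the success probability is at most
\[
  e^{3Q/r}\sum_{j=0}^m\binom mj(2/3)^j(1/4)^{m-j}=e^{3Q/r}(11/12)^m.
\]
For $Q\le rm/50$ this is at most $e^{-m/40}$, which is less than $1/2$ when
$\mu$ is large enough.
\end{proof}

\section{A Coordinate Method with an Optimal Number of Visits}
\label{sec:upper}

The instance of Section~\ref{sec:poly} is hard because its few important
functions answer almost every call as the others do. We now show that
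$n^2$ calls are always enough to assess the importance of a function. Given
a feasible $y$, the \emph{exchange capacities} are
\[
  \kappa_i(u,v)=\min\{F_i(S)-y^{(i)}(S):u\in S,\ v\notin S\},\qquad
  \kappa(u,v)=\sum_i\kappa_i(u,v).
\]
One visit of size $n^2$ computes $\kappa_i$. Indeed, $n$ greedy calls give
$F_i(V)$ and all the values $F_i(\{u\})$ and $F_i(V-u)$, and these bound
every marginal value of $F_i$. Each of the $n(n-1)$ pairs then takes one
minimization call, with weights that force $u$ into the set and $v$ out of
it \cite{ENV17}.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\underline{\bf One epoch, starting from a feasible $y$}

\smallskip
Let $\gamma=r^{1/5}$, $\eta=\gamma^{-4}$, and $z=\sum_iy^{(i)}$.
\begin{enumerate}
\item Compute all exchange capacities. Let $p_i$ be the average of
$\kappa_i(u,v)/\kappa(u,v)$ over the pairs $u\ne v$, where $0/0$ is read as
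$1/r$. Write $d_i(x)=\Pi_{B(F_i)}(y^{(i)}-\gamma p_ix)-y^{(i)}$, where $\Pi$
denotes projection.
\item Set $x_0=z$. For $t=0,\dots,r-1$, draw $i$ with probability $p_i$ and
set
\[ x_{t+1}=x_t-\eta\,(x_t-z-d_i(x_t)/p_i). \]
\item Replace $y^{(i)}$ by $y^{(i)}+d_i(x_r)$ for every $i$.
\end{enumerate}
\end{minipage}}
\caption{A proximal step computed by importance sampling. It uses $3r$
visits of size $n^2$.}
\label{fig:epoch}
\end{figure}

The algorithm starts from greedy vertices and repeats the epoch in
Figure~\ref{fig:epoch}. The probabilities $p_i$ are essentially those that
Kenneth and Krauthgamer \cite{KK24} use for sparsification, applied to the
functions $F_i-y^{(i)}$. A similar saving of a factor $\log r$ is known for
well-conditioned smooth finite sums \cite{HLOY18}.

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $r\ge n^{60}$. Each epoch multiplies $g(y)-g^*$ by at most
$r^{-1/60}$ in expectation. Hence $O(r+r\log(1/\eps)/\log r)$ visits of size
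$n^2$ give an $\eps$-solution with probability at least $1/2$.
\end{theorem}

By Theorem~\ref{thm:exact} with $b=n^2$, this is optimal up to a constant
factor whenever $2^{-n}\le\eps\le r^{-C}$, for an absolute constant $C$. The
proof rests on a weighted version of the error bounds in \cite{EN15,ENV17}.

\begin{lemma}\label{lem:error}
There is an optimal solution $y_*$ with
$\norm{y_*^{(i)}-y^{(i)}}\le n^5p_i\norm{z^*-z}$ for every $i$.
\end{lemma}
\begin{proof}
Let $\delta=z^*-z$, $\lambda_i=n^4p_i\norm\delta_1$, and
$R_i=F_i-y^{(i)}\ge0$. Define
\[
  \widehat R_i(S)=\min_{T\subseteq V}
  \big(R_i(T)+\lambda_i|S\mathbin\triangle T|\big).
\]
This is a partial minimum of a submodular function of $(S,T)$, so it is
submodular. It vanishes on $\emptyset$ and $V$, it lies between
$\min\{R_i,\lambda_i\}$ and $R_i$, and it is at most $\lambda_i$ on
singletons and their complements. Therefore
$B(\widehat R_i)\subseteq B(R_i)\cap[-\lambda_i,\lambda_i]^n$. The base
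polytope of a sum is the sum of the base polytopes
\cite[Theorem~44.6]{Schrijver03}. Since $\delta(V)=0$ and
$\sqrt n\lambda_i\le n^5p_i\norm\delta$, it suffices to prove that
$\delta(S)\le\sum_i\widehat R_i(S)$ for all $S$.

If $R_i(S)\le\lambda_i$ for all $i$, this follows from $z^*\in B(F)$.
Suppose that $R_i(S)>\lambda_i$ for some $i$. If $S_{uv}$ attains
$\kappa_i(u,v)$, then $S=\bigcup_{u\in S}\bigcap_{v\notin S}S_{uv}$. A
nonnegative submodular function is subadditive under both unions and
intersections, so $R_i(S)\le\sum_{u\in S,v\notin S}\kappa_i(u,v)$, as in
\cite{KK24}. Thus some $u\in S$ and $v\notin S$ satisfy
\[
  \kappa_i(u,v)>n^2p_i\norm\delta_1
  \ge\frac{\kappa_i(u,v)}{\kappa(u,v)}\norm\delta_1,
\]
which gives $\kappa(u,v)>\norm\delta_1$. For every $j$ we now have
\[
  \widehat R_j(S)\ge\min\{\kappa_j(u,v),\lambda_j\}
  \ge\frac{\kappa_j(u,v)}{\kappa(u,v)}\norm\delta_1.
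\]
The sum over $j$ is at least $\norm\delta_1\ge\delta(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Blocks with $p_i=0$ do not move, either in the epoch or in
Lemma~\ref{lem:error}, and we omit them from the sums below. Let
$\Delta=g(y)-g^*$. For a displacement $d=(d_i)$, put
$\rho(d)=\sum_i\norm{d_i}^2/(\gamma p_i)$. Let
\[
  \Phi_i(x)=x-z-d_i(x)/p_i,\qquad
  \Phi(x)=\sum_ip_i\Phi_i(x)=x-z-\sum_id_i(x).
\]
By the definition of projection, $d(x)$ minimizes
\[
  2\Big\langle x,z+\sum_id_i\Big\rangle-\norm x^2+\rho(d)
  =g(y+d)+\rho(d)-\Big\|x-z-\sum_id_i\Big\|^2
\]
among the displacements for which $y+d$ is feasible. So every such $d$
satisfies
\begin{equation}\label{eq:prox}
  g(y+d(x))+\rho(d(x))\le g(y+d)+\rho(d)+\norm{\Phi(x)}^2.
\end{equation}
Taking $d=y_*-y$ and using Lemma~\ref{lem:error} and (\ref{eq:gap}), we get
\begin{equation}\label{eq:progress}
  g(y+d(x))-g^*\le n^{10}\Delta/\gamma+\norm{\Phi(x)}^2.
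\end{equation}

Projections are monotone and nonexpansive. Hence each $\Phi_i$ is
$(1+\gamma)$-Lipschitz, and $\Phi$ is $1$-strongly monotone and has a unique
zero $\bar x$. Inequality (\ref{eq:prox}) with $x=\bar x$ and $d=0$ gives
$\rho(d(\bar x))\le\Delta$. So the random vector $d_i(\bar x)/p_i$, whose
mean is $\bar x-z$, has second moment at most $\gamma\Delta$. It follows that
\[
  \norm{x_0-\bar x}^2\le\gamma\Delta,\qquad
  \E_i\norm{\Phi_i(\bar x)}^2\le\gamma\Delta.
\]
Let $s_t=\E\norm{x_t-\bar x}^2$. Expanding the update and using
$\gamma\ge2^{12}$,
\[
  s_{t+1}\le\big(1-2\eta+2\eta^2(1+\gamma)^2\big)s_t+2\eta^2\gamma\Delta
  \le(1-\eta)s_t+2\eta^2\gamma\Delta.
\]
Since $\eta r=\gamma$, we obtain
$s_r\le(e^{-\gamma}+2\eta)\gamma\Delta\le3\Delta/\gamma^3$. Thus
$\E\norm{\Phi(x_r)}^2\le(1+\gamma)^2s_r\le4\Delta/\gamma$. By
(\ref{eq:progress}), the expected error after the epoch is at most
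\[
  (n^{10}+4)\Delta/\gamma\le n^{11}r^{-1/5}\Delta\le r^{-1/60}\Delta.
\]
By (\ref{eq:gap}) and Markov's inequality,
$2+\lceil60\log(1/\eps)/\log r\rceil$ epochs suffice.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACK19}
S.~Assadi, Y.~Chen, and S.~Khanna.
Polynomial pass lower bounds for graph streaming algorithms.
In {\em STOC}, 2019. arXiv:1904.04720.

\bibitem{Bach13}
F.~Bach.
Learning with submodular functions: A convex optimization perspective.
{\em Foundations and Trends in Machine Learning}, 6(2--3), 2013.

\bibitem{Behrend46}
F.~A. Behrend.
On sets of integers which contain no three terms in arithmetical progression.
{\em Proc. Nat. Acad. Sci.}, 32, 1946.

\bibitem{Bennett89}
C.~H. Bennett.
Time/space trade-offs for reversible computation.
{\em SIAM J. Comput.}, 18(4), 1989.

\bibitem{CCK21}
D.~Chakrabarty, Y.~Chen, and S.~Khanna.
A polynomial lower bound on the number of rounds for parallel submodular
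function minimization and matroid intersection.
arXiv:2111.07474, 2021.

\bibitem{CGJS22}
D.~Chakrabarty, A.~Graur, H.~Jiang, and A.~Sidford.
Improved lower bounds for submodular function minimization.
In {\em FOCS}, 2022. arXiv:2207.04342.

\bibitem{CLSW17}
D.~Chakrabarty, Y.~T. Lee, A.~Sidford, and S.~C. Wong.
Subquadratic submodular function minimization.
In {\em STOC}, 2017. arXiv:1610.09800.

\bibitem{CKPSSY21}
L.~Chen, G.~Kol, D.~Paramonov, R.~R. Saxena, Z.~Song, and H.~Yu.
Almost optimal super-constant-pass streaming lower bounds for reachability.
In {\em STOC}, 2021.

\bibitem{DJLPY22}
S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye.
Decomposable non-smooth convex optimization with nearly-linear gradient
oracle complexity.
In {\em NeurIPS}, 2022. arXiv:2208.03811.

\bibitem{DM41}
B.~Dushnik and E.~W. Miller.
Partially ordered sets.
{\em Amer. J. Math.}, 63(3), 1941.

\bibitem{EN15}
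A.~Ene and H.~L. Nguyen.
Random coordinate descent methods for minimizing decomposable submodular
functions.
In {\em ICML}, 2015. arXiv:1502.02643.

\bibitem{ENV17}
A.~Ene, H.~L. Nguyen, and L.~A. V\'egh.
Decomposable submodular function minimization: Discrete and continuous.
In {\em NIPS}, 2017. arXiv:1703.01830.

\bibitem{HLOY18}
R.~Hannah, Y.~Liu, D.~O'Connor, and W.~Yin.
Breaking the span assumption yields fast finite-sum minimization.
In {\em NeurIPS}, 2018.

\bibitem{Hesse03}
W.~Hesse.
Directed graphs requiring large numbers of shortcuts.
In {\em SODA}, 2003.

\bibitem{JBS13}
S.~Jegelka, F.~Bach, and S.~Sra.
Reflection methods for user-friendly submodular optimization.
In {\em NIPS}, 2013.

\bibitem{Jiang22}
H.~Jiang.
Minimizing convex functions with rational minimizers.
{\em J. ACM}, 2022. arXiv:2007.01445.

\bibitem{KK24}
Y.~Kenneth and R.~Krauthgamer.
Cut sparsification and succinct representation of submodular hypergraphs.
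In {\em ICALP}, 2024. arXiv:2307.09110.

\bibitem{Kolmogorov12}
V.~Kolmogorov.
Minimizing a sum of submodular functions.
{\em Discrete Appl. Math.}, 160(15), 2012. arXiv:1006.1990.

\bibitem{NJJ14}
R.~Nishihara, S.~Jegelka, and M.~I. Jordan.
On the convergence rate of decomposable submodular function minimization.
In {\em NIPS}, 2014. arXiv:1406.6474.

\bibitem{Schrijver03}
A.~Schrijver.
{\em Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{WS16}
B.~Woodworth and N.~Srebro.
Tight complexity bounds for optimizing composite objectives.
In {\em NIPS}, 2016. arXiv:1605.08003.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:round}}
\label{app:round}

An element on which $F$ does not depend has coordinate zero in every base
and is irrelevant to consistency, so we may assume that $n'=n$. All bases
have the same coordinate sum. Hence the minimum norm base of
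$F(S)-\alpha|S|$ is $z^*-\alpha\mathbf1$, and the set
$\{u:z^*_u\le\alpha\}$ minimizes this function \cite{Bach13}. If
$|\alpha|<1/n$, that set also minimizes $F$, because $F$ is integer-valued.
Therefore $z^*_u\le-1/n$ if $u$ lies in every minimizer, and $z^*_u\ge1/n$
if $u$ lies in none. By (\ref{eq:gap}), each coordinate of $\sum_iy^{(i)}$
differs from that of $z^*$ by less than $1/n$, and the lemma follows.

\section{Proof omitted from Section~\ref{sec:exact}}
\label{app:simple}

\begin{proposition}\label{prop:simple}
For the functions of Section~\ref{sec:exact} and any modular $w$, minimizing
$F_i+w$ reduces to one minimum cut computation in a graph of size
$\mathrm{poly}(n)$.
\end{proposition}
\begin{proof}
Submodular quadratic functions and concave functions of $|S\cap X|$ have cut
representations of polynomial size with auxiliary vertices (see
\cite{Kolmogorov12}). So does $\ind{Y\cap S\ne\emptyset,\ X\not\subseteq S}$:
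take a unit arc between two auxiliary vertices, with infinite arcs from $Y$
to its tail and from its head to $X$. Since $D_k$ is a submodular quadratic,
it suffices to write $D_k+J_k$ as a sum of such terms and a constant.

We have
$J_k(S)=\sum_{u\in V_k}\ind{X_u\subseteq S,\ Y_u\cap S=\emptyset}$. Here
$(X_u,Y_u)$ is obtained from $(C_k,U_k\setminus C_k)$ by adding $u$ to the
second set if $u\in c_k$, and to the first set otherwise. The function
$\phi_q(j)=\ind{j=q}-\binom j2$ is concave on $\{0,\dots,q\}$, and
\begin{align*}
  \ind{X\subseteq S,\ Y\cap S=\emptyset}
  ={}&\ind{Y\cap S\ne\emptyset,\ X\not\subseteq S}
  +\phi_{|X|}(|S\cap X|)+\phi_{|Y|}(|Y\setminus S|)-1\\
  &+\binom{|S\cap X|}2+\binom{|Y\setminus S|}2.
\end{align*}
Sum this identity over the $2d$ pairs $(X_u,Y_u)$. The terms on the second
line add up to a quadratic function. Its mixed differences are at most $2d$
inside $U_k$, at most $1$ between $U_k$ and $V_k$, and zero elsewhere.
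Adding $D_k$ makes this quadratic submodular.
\end{proof}

\end{document}
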